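\documentclass[11pt,aps,pra,onecolumn,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ox}{\otimes}
\newcommand{\dg}{\dagger}
\newcommand{\1}{\openone}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Exact continuity bounds for the quantum conditional entropy:\protect\\
       energy constraints at small trace distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the largest possible difference between the conditional entropies
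$S(A|B)$ of two states at small trace distance $\epsilon$, when the infinite
dimensional system $A$ has mean energy at most $E$. The states may be entangled
and need not commute, and $B$ is arbitrary. For one harmonic oscillator and
$\epsilon\leq\min\{1,E\}/20$, the answer is
$h(\epsilon)+\epsilon g(E/\epsilon-1)+\epsilon g(E/\epsilon)$, where $h$ is the
binary entropy and $g$ the thermal entropy of the oscillator.

For a general Hamiltonian $H$ with finite partition function and a
non-degenerate ground state of energy zero, we prove the corresponding formula
under explicit conditions on $\epsilon$ and $E$. It holds for every $E$ and all
sufficiently small $\epsilon$ if and only if $\tr\beta He^{-\beta H}\to\infty$
as $\beta\to0$, which is the case for any finite number of oscillators. In this
regime, our result is the optimal form of Winter's energy-constrained version
of the Alicki-Fannes inequality.
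\end{abstract}

\maketitle

\section{Introduction}
For a finite dimensional system $A$, we now know precisely how much the
conditional entropy $S(A|B)_\rho=S(\rho^{AB})-S(\rho^B)$ can change under a
perturbation of the state. Alicki and Fannes~\cite{AF} found a bound that does
not involve the dimension of $B$, and Winter~\cite{Winter} lowered it to
$2\epsilon\log|A|+(1+\epsilon)h\bigl(\frac{\epsilon}{1+\epsilon}\bigr)$ at trace
distance $\epsilon$. (Logarithms are natural, and $h$ is the binary entropy.)
Optimal bounds followed for classical states~\cite{AS}, for classical
$B$~\cite{Wilde-cq}, for equal marginals on $B$~\cite{BLT,ABDJCG}, and recently
for all states:

\begin{lemma}[Berta, Costa Rico, Kossmann, Lami, Zeiss~\cite{BCKLZ}]
\label{lemma:finite}
If $d=|A|\geq2$ and $\frac12\|\rho-\sigma\|_1\leq\epsilon\leq1-d^{-2}$, then
\[
  |S(A|B)_\rho-S(A|B)_\sigma|\leq h(\epsilon)+\epsilon\log(d^2-1),
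\]
and equality is possible whenever $|B|\geq d$.
\end{lemma}

In infinite dimension, a bound on the energy has to replace the bound on $d$.
Let $H$ be a Hamiltonian on $A$ with ground state energy $0$ and finite
partition function, and let $F(x)$ be the largest entropy at mean energy $x$.
For states of energy at most $E$, Winter~\cite{Winter} proved
\begin{equation}
  \label{eq:winter}
  |S(A|B)_\rho-S(A|B)_\sigma|\leq(2\epsilon'+4\delta)F(E/\delta)
   +(1+\epsilon')\,h\!\left(\frac{\epsilon'}{1+\epsilon'}\right)+2h(\delta),
\end{equation}
where $\epsilon<\epsilon'\leq1$ and
$\delta=\frac{\epsilon'-\epsilon}{1+\epsilon'}$. Shirokov has given other
bounds for general states~\cite{Sh-adapt,Sh-advanced}, and sharper ones for
quantum-classical~\cite{Sh-close} and for commuting
states~\cite{Sh-commuting}. For trivial $B$, the optimal bound is due to
Becker, Datta, Jabbour and Shirokov~\cite{BDJ,BDJS}. Up to the value of
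$\epsilon$ at which it reaches $F(E)$, it reads
\begin{equation}
  \label{eq:BDJS}
  |S(\rho)-S(\sigma)|\leq h(\epsilon)+\epsilon F_+(E/\epsilon),
\end{equation}
with $F_+$ defined like $F$, but on the orthogonal complement of a ground
state. To our knowledge the optimal bound for the conditional entropy has not
been found, even for a single oscillator. An energy-constrained version of
Lemma~\ref{lemma:finite} is one of the directions proposed in~\cite{BCKLZ}.

Our main result, Theorem~\ref{thm:main}, is that the optimal bound is
\begin{equation}
  \label{eq:main-intro}
  |S(A|B)_\rho-S(A|B)_\sigma|
    \leq h(\epsilon)+\epsilon F_+(E/\epsilon)+\epsilon F(E/\epsilon),
\end{equation}
provided that the ground state is non-degenerate and $\epsilon$ satisfies the
explicit conditions~(\ref{eq:main-hyp}). For one oscillator these hold when
$\epsilon\leq\min\{1,E\}/20$. They hold for all small $\epsilon$ as soon as the
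number of energy levels in $[x,2x]$ tends to infinity with $x$. In this regime,
quantum side information thus adds exactly $\epsilon F(E/\epsilon)$
to~(\ref{eq:BDJS}). Some restriction is unavoidable: we show
that~(\ref{eq:main-intro}) is false for the oscillator at large $\epsilon$, and
for very sparse spectra even at arbitrarily small $\epsilon$.

As in~\cite{BCKLZ}, the proof compares $\rho$ with an operator made from
$\sigma$ alone. There, this operator is linear in $\sigma$. Under an energy
constraint, however, the extremal $\sigma$ has two different components, a
ground state and a purified Gibbs state, and we need to treat them differently.
The new ingredient is a way of splitting an arbitrary state accordingly,
together with the estimates showing that the splitting costs nothing.

Section~\ref{sec:conditional} contains the finite dimensional inequality behind
(\ref{eq:main-intro}), and reduces it to two properties of the comparison
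operator, which are proved in Section~\ref{sec:comparison}. In
Section~\ref{sec:energy} we pass to infinite dimension, exhibit the extremal
states, and characterize the Hamiltonians with non-degenerate ground state for
which~(\ref{eq:main-intro}) holds at all small distances.

\section{Conditional entropy}
\label{sec:conditional}
In this section and the next, $A$ and $B$ are finite dimensional. Let $K$ and
$K'$ be commuting positive semidefinite operators on $A$, and $\ket0$ a unit
vector, such that for some $\Lambda>0$,
\[
  K\ket0=K'\ket0=0,\qquad K+K'\geq\Lambda\bigl(\1-\proj0\bigr).
\]
Later, $K$ and $K'$ will be multiples of the Hamiltonian. We write
\[
  Z_+=\tr e^{-K}-1,\qquad Z=\tr e^{-K'},
\]
and often omit tensor factors of the identity.

\begin{lemma}
\label{lemma:weighted}
Suppose that $\mu>0$ and
\begin{equation}
  \label{eq:hyp}
  Z\geq20,\qquad \mu Z_+\leq1,\qquad
  16\mu\leq\min\left\{\frac1Z,\,1-e^{-\Lambda}\right\}.
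\end{equation}
Then any two states on $A\ox B$ with $\frac12\|\rho-\sigma\|_1\leq\epsilon$
satisfy
\begin{equation}
  \label{eq:weighted}
  S(A|B)_\rho-S(A|B)_\sigma
   \leq\tr\rho K+\tr\sigma K'+\log(1+\mu Z_+)+\epsilon\log\frac Z\mu .
\end{equation}
\end{lemma}

We first construct the comparison operator. By mixing both states with a small
amount of the maximally mixed state, and by continuity, we may assume that they
have full rank. Put
\[
  n=Z-1\geq19,\qquad \eta=\frac\mu Z,\qquad C=1+\mu Z_+\leq2,
\]
and note that $\mu\leq1/320$. Let
\[
  P=\proj0\ox\1,\qquad Q=\1-P,\qquad \Sigma=e^{K'}\ox\sigma^B .
\]
For every $\xi\geq0$ on $A\ox B$ we have, with $\Sigma_\xi=e^{K'}\ox\xi^B$,
\begin{equation}
  \label{eq:pinching}
  P\xi P\leq P\Sigma_\xi,\qquad Q\xi Q\leq n\,Q\Sigma_\xi,\qquad
  \xi\leq Z\,\Sigma_\xi .
\end{equation}
Indeed, take an orthonormal eigenbasis $K'\ket j=\kappa_j\ket j$ containing
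$\ket0$. For $v=\sum_{j\in I}\ket j\ox v_j$, the triangle and Cauchy-Schwarz
inequalities give
\[
  \langle v,\xi v\rangle
  \leq\Bigl(\sum_{j\in I}\langle v_j,\xi^Bv_j\rangle^{1/2}\Bigr)^2
  \leq\Bigl(\sum_{j\in I}e^{-\kappa_j}\Bigr)\langle v,\Sigma_\xi v\rangle .
\]

By~(\ref{eq:pinching}), the operators
\[
  V_0=P\,\Sigma^{-1/2}\sqrt\sigma,\qquad
  V_1=\frac1{\sqrt n}\,Q\,\Sigma^{-1/2}\sqrt\sigma
\]
are contractions. Hence so is
\[
  G=\int k(t)\,\Sigma^{it}V_1V_0^\dg\Sigma^{-it}\,dt,
  \qquad k(t)=\sqrt{6/\pi}\,e^{-6t^2},
\]
since $k$ is a probability density on the real line. We use $G$ to split
$\sigma$ into two positive parts,
\[
  Y=V_0^\dg G^\dg GV_0,\qquad \sigma'=\sqrt\sigma\,Y\sqrt\sigma,\qquad
  \sigma''=\sigma-\sigma' .
\]
Two singular examples explain the purpose of this. If $\sigma$ is a
purification of $e^{-K'}/Z$, then $V_1V_0^\dg$ commutes with $\Sigma$, and
$\sigma'=\sigma$. If $A$ is in the state $\ket0$, then $V_1=0$ and $\sigma'=0$.
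Finally, with $R=(1-\mu)^{1/2}P+(1-\mu)^{-1/2}Q$, we define
\begin{equation}
  \label{eq:tau}
  \tau=\mu\Sigma+(1-\eta)\sigma'+R\sigma''R,\qquad M=\log\tau-\log\Sigma .
\end{equation}
Conjugation by $R$ leaves the off-diagonal blocks unchanged, so
\begin{equation}
  \label{eq:tau-expanded}
  \tau=\sigma+\mu\Sigma-\eta\sigma'-\mu P\sigma''P+\frac\mu{1-\mu}Q\sigma''Q .
\end{equation}
From~(\ref{eq:pinching})--(\ref{eq:tau-expanded}) and
$\Sigma=\Sigma_{\sigma'}+\Sigma_{\sigma''}$ we read off
\begin{equation}
  \label{eq:tau-lower}
  \tau\geq\mu\Sigma,\qquad \tau\geq\sigma .
\end{equation}
The other two properties that we need take more work.

\begin{proposition}
\label{prop:upper}
Under the assumptions of Lemma~\ref{lemma:weighted}, $M\leq\log Z$.
\end{proposition}

\begin{proposition}
\label{prop:tangent}
Under the same assumptions, $S(A|B)_\rho\leq\tr\rho(K-M)+\log C$.
\end{proposition}

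\begin{proof}[Proof of Lemma~\ref{lemma:weighted}]
Since the logarithm is operator monotone, (\ref{eq:tau-lower}) gives
$M\geq\log\mu$ and
\[
  -S(A|B)_\sigma=\tr\sigma(K'+\log\sigma-\log\Sigma)\leq\tr\sigma(K'+M).
\]
Adding Proposition~\ref{prop:tangent},
\[
  S(A|B)_\rho-S(A|B)_\sigma
   \leq\tr\rho K+\tr\sigma K'+\log C+\tr(\sigma-\rho)M .
\]
By Proposition~\ref{prop:upper}, the spectrum of $M$ lies in
$[\log\mu,\log Z]$. The last term is therefore at most $\epsilon\log(Z/\mu)$.
\end{proof}

\section{The comparison operator}
\label{sec:comparison}
Both propositions are proved by averaging over the unitary group $\Sigma^{it}$.
We write $\EE$ for the average over real $t$ with the probability density
\[
  w(t)=\frac\pi{2\cosh^2\pi t},\qquad\text{for which}\qquad
  \EE\,e^{iat}=\frac{a/2}{\sinh(a/2)} .
\]
This density is familiar from recovery maps and multivariate trace
inequalities~\cite{JRSWW,SBT}. With $x=\cosh2\pi t$ and $y=\cosh2\pi s$,
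\[
  \frac{w(t+s)+w(t-s)}{2w(t)}=\frac{(1+xy)(1+x)}{(x+y)^2}\leq y .
\]
As $\int k(s)\cosh(2\pi s)\,ds=e^{\pi^2/6}<2.3^2$, we get $k*w\leq2.3^2\,w$.
Hence, for every bounded function $\phi\geq0$,
\begin{equation}
  \label{eq:convolution}
  \EE\,(k*\phi)\leq2.3^2\,\EE\,\phi,\qquad
  \EE\bigl[(k*\phi)^2\bigr]\leq2.3^2\,\EE\bigl[\phi^2\bigr],
\end{equation}
the second inequality following from the first and Jensen's inequality.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
The derivative of the logarithm at $\Sigma$, in the direction $X$, is
$\EE\,\Sigma^{-1/2+it}X\Sigma^{-1/2-it}$. One checks this in an eigenbasis of
$\Sigma$, using the Fourier transform of $w$; cf.~\cite{SBT}. By operator
concavity, the logarithm lies below its tangent at $Z\Sigma$, that is,
\begin{equation}
  \label{eq:log-tangent}
  \log Z-M\geq\frac1Z\,
  \EE\,\Sigma^{it}\bigl(Z-\Sigma^{-1/2}\tau\Sigma^{-1/2}\bigr)\Sigma^{-it}.
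\end{equation}
We show that the right hand side is positive semidefinite. From
(\ref{eq:tau-expanded}) and the Cauchy-Schwarz inequality in the form
$\sigma''/Z\leq P\sigma''P+Q\sigma''Q/n$,
\begin{align*}
  Z\Sigma-\tau
  &=(1-\eta)(Z\Sigma-\sigma)-\eta\sigma''+\mu P\sigma''P
     -\frac\mu{1-\mu}Q\sigma''Q\\
  &\geq(1-\eta)(Z\Sigma-\sigma)-\frac{\mu Z}{(1-\mu)n}\,Q\sigma''Q .
\end{align*}
With $V=V_0+\sqrt n\,V_1=\Sigma^{-1/2}\sqrt\sigma$, this says
\begin{equation}
  \label{eq:defect}
  Z-\Sigma^{-1/2}\tau\Sigma^{-1/2}
  \geq(1-\eta)(Z-VV^\dg)-\frac{\mu Z}{1-\mu}\,V_1(\1-Y)V_1^\dg .
\end{equation}

Fix a vector $v$, and let
\[
  v_t=\Sigma^{-it}v,\quad x_t=\sqrt n\,Pv_t,\quad y_t=Qv_t,\quad
  p_t=V_0^\dg x_t,\quad q_t=V_1^\dg y_t .
\]
The norms of $x_t$ and $y_t$ do not depend on $t$. We compare both terms
of~(\ref{eq:defect}) with the function
\[
  \phi(t)=\|x_t\|^2+\|y_t\|^2-2\re\langle p_t,q_t\rangle\geq0 .
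\]
For the first term, $V^\dg v_t=p_t/\sqrt n+\sqrt n\,q_t$, and so
\begin{equation}
  \label{eq:first-term}
  \langle v_t,(Z-VV^\dg)v_t\rangle
  =\phi(t)+\frac{\|x_t\|^2-\|p_t\|^2}n+n\bigl(\|y_t\|^2-\|q_t\|^2\bigr)
  \geq\phi(t).
\end{equation}
For the second, observe that
\begin{align*}
  \phi(t)&\geq\|q_t\|^2-\|V_0q_t\|^2+\|V_0q_t-x_t\|^2,\\
  (k*\phi)(t)&=\|x_t\|^2+\|y_t\|^2-2\re\langle y_t,Gx_t\rangle
     \geq\|x_t\|^2-\|Gx_t\|^2 .
\end{align*}
Consequently,
\begin{align*}
  \langle q_t,(\1-Y)q_t\rangle
  &=\|q_t\|^2-\|V_0q_t\|^2+\bigl\|(\1-G^\dg G)^{1/2}V_0q_t\bigr\|^2\\
  &\leq\|q_t\|^2-\|V_0q_t\|^2+2\|V_0q_t-x_t\|^2
      +2\bigl\|(\1-G^\dg G)^{1/2}x_t\bigr\|^2\\
  &\leq2\phi(t)+2(k*\phi)(t).
\end{align*}
By~(\ref{eq:convolution}), the average of this is at most $13\,\EE\phi$.
Together with~(\ref{eq:log-tangent})--(\ref{eq:first-term}), we obtain
\[
  Z\,\langle v,(\log Z-M)v\rangle
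  \geq\left(1-\eta-\frac{13\mu Z}{1-\mu}\right)\EE\phi\geq0,
\]
because $\mu Z\leq1/16$ and $\eta\leq\mu\leq1/320$.
\end{proof}

In~\cite{BCKLZ}, the counterpart of Proposition~\ref{prop:tangent} is the data
processing inequality. We need a weighted version of it, with remainder terms.
Extracting such terms from an analytic function on a strip is an idea from the
theory of recoverability~\cite{Wilde-rec,JRSWW,SBT}; see
also~\cite{GaoWilde,Yang} for related remainders. The following consequence of
the Poisson formula is all that we use.

\begin{proposition}
\label{prop:poisson}
Let $f(z)=\sum_jc_je^{a_jz}$ be a finite sum with real exponents $a_j$, and let
$u(z)=\re\bigl(f(0)-f(z)\bigr)$. If $u(it)\geq0$ for all real $t$, then
\[
  -\re f'(0)\geq2\,\EE\,u(it)+2\,\EE\,u\bigl(\tfrac12+it\bigr).
\]
\end{proposition}
\begin{proof}
Since $\sinh^2\leq\cosh^2$, it is enough to verify
\[
  -\re f'(0)=\int\frac{\pi\,u(it)}{\sinh^2\pi t}\,dt
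             +\int\frac{\pi\,u(\frac12+it)}{\cosh^2\pi t}\,dt .
\]
The first integral converges, as $u(it)$ has its minimum $0$ at $t=0$. Both
weights are even, so we may replace the $c_j$ by their real parts, and by
linearity take $f(z)=e^{az}$. The two standard Fourier integrals then equal
$a\coth(a/2)-2$ and $2-ae^{a/2}/\sinh(a/2)$, and their sum is $-a$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tangent}]
Throughout, $\zeta=\frac12+it$. For an operator-valued function of $t$, let
$\|X\|_w=(\EE\|X_t\|_2^2)^{1/2}$, with the Hilbert-Schmidt norm $\|\cdot\|_2$.
Define
\[
  \Gamma=\frac1C\,e^{-K}\ox\rho^B,\qquad W(z)=\tau^z\,\Sigma^{-z}\,\Gamma^z .
\]
Both $\Sigma$ and $\Gamma$ commute with $P$ and $Q$. We have to show that
\[
  \mathcal D:=\tr\rho(K-M)+\log C-S(A|B)_\rho
             =\tr\rho\,(\log\rho-\log\Gamma-M)
\]
is non-negative.

\medskip\noindent
\emph{First step: a lower bound with one negative term.}
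Apply Proposition~\ref{prop:poisson} to $f(z)=\tr\rho^{1-z}W(z)$, which has
$|f(it)|\leq1=f(0)$ and $f'(0)=-\mathcal D$. Expanding squares, we find
\begin{equation}
  \label{eq:remainder}
  \mathcal D\geq r_0^2+r_1^2+1-\|W(\zeta)\|_w^2,
\end{equation}
where
\[
  r_0=\bigl\|W(it)\sqrt\rho-\rho^\zeta\bigr\|_w,\qquad
  r_1=\bigl\|W(\zeta)-\rho^\zeta\bigr\|_w .
\]
Let $\omega=\frac1C\,\EE\,(\sigma^B)^{-\zeta}\rho^B(\sigma^B)^{-\bar\zeta}$.
This is a positive operator on $B$ with $\tr\sigma^B\omega=1/C$, and
$\|W(\zeta)\|_w^2=\tr\tau(e^{-K-K'}\ox\omega)$. Define $a,b,c\geq0$ by
\begin{gather*}
  a^2=\tr P\sigma'P(\1\ox\omega),\qquad b^2=\tr Q\sigma Q(\1\ox\omega),\\
  c^2=\tr Q(\tau-\mu\Sigma)Q\,(e^{-K-K'}\ox\omega).
\end{gather*}
We have $0\leq Q(\tau-\mu\Sigma)Q\leq Q\sigma Q/(1-\mu)$ and
$e^{-\Lambda}\leq1-16\mu$, hence $c^2\leq(1-15\mu)b^2$. Moreover,
$P(\tau-\mu\Sigma)P=(1-\mu)P\sigma P+(\mu-\eta)P\sigma'P$. Thus
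\begin{align*}
  \|W(\zeta)\|_w^2
  &=\frac{\mu(1+Z_+)}C+(1-\mu)\left(\frac1C-b^2\right)+(\mu-\eta)a^2+c^2\\
  &\leq1-14\mu b^2+\mu a^2,
\end{align*}
and~(\ref{eq:remainder}) becomes
\begin{equation}
  \label{eq:budget}
  \mathcal D\geq r_0^2+r_1^2+14\mu b^2-\mu a^2 .
\end{equation}
It remains to bound $a$ in terms of $b$, $r_0$ and $r_1$.

\medskip\noindent
\emph{Second step: the excited part of $\rho$.}
We claim that
\begin{equation}
  \label{eq:delta}
  \delta:=\bigl\|(\sqrt\rho-\sqrt{\mu\Gamma})Q\bigr\|_2\leq r_1+b .
\end{equation}
Apply Proposition~\ref{prop:poisson} to
$f_1(z)=\tr\mu\Gamma Q\,\tau^z(\mu\Sigma)^{-z}$. Here $|f_1(it)|\leq f_1(0)$,
and $f_1'(0)=\tr\mu\Gamma Q(M-\log\mu)\geq0$. Therefore
$\EE\re f_1(\zeta)\geq f_1(0)$, which gives
\[
  \bigl\|\bigl(W(\zeta)-(\mu\Gamma)^\zeta\bigr)Q\bigr\|_w^2
   =c^2+2f_1(0)-2\,\EE\re f_1(\zeta)\leq c^2\leq b^2 .
\]
By the triangle inequality,
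$\|(\rho^\zeta-(\mu\Gamma)^\zeta)Q\|_w\leq r_1+b$. Now take matrix elements
between an eigenbasis of $\rho$ and a joint eigenbasis of $\Gamma$ and $Q$.
Since $|x^\zeta-y^\zeta|\geq|\sqrt x-\sqrt y|$ for $x,y>0$, we
get~(\ref{eq:delta}).

\medskip\noindent
\emph{Third step: the bound on $a$.}
Let $J_t=\Sigma^{-it}\sqrt\Gamma P$. The definitions of $\omega$ and $Y$ give
\[
  a=\bigl\|\sqrt YV_0^\dg J\bigr\|_w=\bigl\|GV_0V_0^\dg J\bigr\|_w,\qquad
  b^2=\EE\tr J_t^\dg(\1-V_0V_0^\dg)J_t .
\]
As $\|G\|\leq1$ and $0\leq\1-V_0V_0^\dg\leq\1$, it follows that
$a\leq b+\|GJ\|_w$.

To estimate $\|GJ\|_w$, we introduce four entire functions,
\begin{align*}
  X_0(z)&=Q\,\Sigma^{z-1}\,\tau\,\Sigma^{-z}\,\Gamma^{1/2}P, &
  X_1(z)&=Q\,\Sigma^{z-1}\,\tau^{1-z}\rho^z\,\Gamma^{1/2-z}P,\\
  X_2(z)&=Q\,\Gamma^{z-1}\rho\,\Gamma^{1/2-z}P, &
  X_3(z)&=\sqrt\mu\,Q\,\Gamma^{z-1/2}\sqrt\rho\,\Gamma^{1/2-z}P .
\end{align*}
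They are bounded on vertical strips. By a shift of contour, their Gaussian
averages can therefore be computed on either of two lines:
\begin{equation}
  \label{eq:contour}
  \widehat X_j(s):=\int k(t-s)\,X_j(\zeta)\,dt
   =\int k\bigl(t-s-\tfrac i2\bigr)\,X_j(1+it)\,dt,
\end{equation}
where $|k(t-\frac i2)|=e^{3/2}k(t)$. By~(\ref{eq:tau-expanded}),
$Q\sigma P=Q\tau P+\eta Q\sigma'P$, so that
\[
  \Sigma^{is}GJ_s=\int k(t-s)\,\Sigma^{it}V_1V_0^\dg J_t\,dt
  =\frac{\widehat X_0(s)}{\sqrt n}
   +\eta\int k(t-s)\,\Sigma^{it}V_1YV_0^\dg J_t\,dt .
\]
With~(\ref{eq:convolution}), this yields
\begin{equation}
  \label{eq:a-first}
  a\leq b+\frac{\|\widehat X_0\|_w}{\sqrt n}+2.3\,\eta\,a .
\end{equation}

We now pass from $X_0$ to $X_3$, evaluating each difference on the line where
it is small. With $U_t=\sqrt\rho\,\Gamma^{-\zeta}P$,
\begin{align*}
  (X_0-X_1)(\zeta)
   &=Q\Sigma^{\zeta-1}\tau^{1-\zeta}\,\bigl(W(\zeta)-\rho^\zeta\bigr)\,
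     \Gamma^{-it}P,\\
  (X_1-X_2)(1+it)
   &=Q\Sigma^{it}\tau^{-it}\,\bigl(\rho^\zeta-W(it)\sqrt\rho\bigr)\,U_t,\\
  (X_2-X_3)(1+it)
   &=\Gamma^{it}\,Q\bigl(\sqrt\rho-\sqrt{\mu\Gamma}\bigr)\,U_t,\\
  X_3(\zeta)
   &=\sqrt\mu\,\Gamma^{it}\,Q\bigl(\sqrt\rho-\sqrt{\mu\Gamma}\bigr)\,
     P\Gamma^{-it}.
\end{align*}
The outer factors are bounded in operator norm by~(\ref{eq:pinching}). Namely,
$P\rho P\leq C\,P\Gamma$ gives $\|U_t\|^2\leq C$, and
\[
  \bigl\|Q\Sigma^{\zeta-1}\tau^{1-\zeta}\bigr\|^2
  =\bigl\|Q\Sigma^{-1/2}\tau\Sigma^{-1/2}Q\bigr\|
  \leq\mu+\frac n{1-\mu}\leq1.004\,n .
\]
Inserting the four identities into~(\ref{eq:contour}), and
using~(\ref{eq:convolution}) for the first two, we obtain
\begin{align*}
  \frac{\|\widehat X_0\|_w}{\sqrt n}
  &\leq2.3\sqrt{1.004}\;r_1+e^{3/2}\sqrt{\frac Cn}\,(2.3\,r_0+\delta)
     +\sqrt{\frac\mu n}\;\delta\\
  &\leq2.31\,r_1+3.36\,r_0+1.48\,\delta,
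\end{align*}
where we used $C\leq2$, $n\geq19$ and $\mu\leq1/320$. Since $2.3\,\eta<0.001$,
Eqs.~(\ref{eq:delta}) and~(\ref{eq:a-first}) imply $a\leq3b+4r_0+4r_1$.

By Cauchy-Schwarz, $a^2\leq12b^2+128(r_0^2+r_1^2)$. Returning
to~(\ref{eq:budget}), we conclude that
\[
  \mathcal D\geq(1-128\mu)(r_0^2+r_1^2)+2\mu b^2\geq0 . \qedhere
\]
\end{proof}

\begin{remark}
If we do not split $\sigma$, and take $\tau=\mu\Sigma+(1-\eta)\sigma$ with any
$0<\mu\leq Z$, then $\tau\leq Z\Sigma$ by~(\ref{eq:pinching}). Also
$\|W(\zeta)\|_w\leq1$, once $C$ is increased to $1+\mu Z_++\mu-\eta$. This
proves~(\ref{eq:weighted}) with the larger constant in place of $1+\mu Z_+$,
and it needs neither~(\ref{eq:hyp}) nor $\Lambda>0$. For $K=K'=0$, this $\tau$
is a multiple of the comparison state of~\cite{BCKLZ}, and the best $\mu$ gives
back Lemma~\ref{lemma:finite}. The splitting removes the term $\mu-\eta$, and
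this is what makes equality possible below.
\end{remark}

\section{Bounded energy}
\label{sec:energy}
From now on, $A$ is infinite dimensional and separable. We adopt the Gibbs
Hypothesis of~\cite{Winter}, and ask in addition for a unique ground state.

\medskip\noindent
\textbf{Standing assumption.}
$H=\sum_jE_j\proj j$, with $0=E_0<E_1\leq E_2\leq\ldots$ and
$\tr e^{-\beta H}<\infty$ for all $\beta>0$. The gap is denoted $\Delta=E_1$.

\medskip
For $x>0$, let $\gamma(x)$ be the Gibbs state of mean energy $x$. For
$x>\Delta$, let $\gamma_+(x)$ be the Gibbs state of mean energy $x$ for the
restriction of $H$ to $\ket0^\perp$. Their entropies $F(x)$ and $F_+(x)$ are
smooth functions, whose derivatives are the respective inverse temperatures.

For a separable Hilbert space $B$ and a state of finite energy on $A$, we use
the usual extension $S(A|B)=S(A)-I(A:B)$ of the conditional
entropy~\cite{Kuznetsova}, where $I(A:B)_\rho=D(\rho\|\rho^A\ox\rho^B)$. It
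costs nothing to allow two different energy bounds, so we consider
\[
  \Omega(\epsilon;E,E')=\sup\Bigl\{S(A|B)_\rho-S(A|B)_\sigma:\
   \tr\rho H\leq E,\ \tr\sigma H\leq E',\
   \tfrac12\|\rho-\sigma\|_1\leq\epsilon\Bigr\},
\]
the supremum including all $B$. For $E=E'$, this is the best bound on
$|S(A|B)_\rho-S(A|B)_\sigma|$.

\begin{theorem}
\label{thm:main}
Let $H$ satisfy the standing assumption, and let $0<\epsilon<1$,
$E>\epsilon\Delta$ and $E'>0$. Let $\beta$ and $\beta'$ be the inverse
temperatures of $\gamma_+(E/\epsilon)$ and $\gamma(E'/\epsilon)$, and put
\[
  Z_+=\tr e^{-\beta H}-1,\quad Z=\tr e^{-\beta'H},\quad
  \mu=\frac\epsilon{(1-\epsilon)Z_+},\quad \Lambda=(\beta+\beta')\Delta .
\]
\begin{enumerate}
\item[(i)] If
\begin{equation}
  \label{eq:main-hyp}
  \epsilon\leq\frac12,\qquad Z>20,\qquad
  16\mu\leq\min\left\{\frac1Z,\,1-e^{-\Lambda}\right\},
\end{equation}
then the supremum is attained, and
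\begin{equation}
  \label{eq:exact}
  \Omega(\epsilon;E,E')
   =h(\epsilon)+\epsilon F_+(E/\epsilon)+\epsilon F(E'/\epsilon).
\end{equation}
\item[(ii)] If $\mu\geq\Lambda$, then $\Omega(\epsilon;E,E')$ is strictly
larger than the right hand side of~(\ref{eq:exact}).
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with the extremal states. Let $\Psi(x)$ be a purification of
$\gamma(x)$. Take $B=\mathbb C\oplus\ell^2$, and
\begin{equation}
  \label{eq:extremal}
  \rho=\bigl[(1-\epsilon)\proj0+\epsilon\gamma_+(E/\epsilon)\bigr]\oplus0,
  \qquad
  \sigma=(1-\epsilon)\proj0\oplus\epsilon\Psi(E'/\epsilon).
\end{equation}
Their energies are $E$ and $E'$, and their trace distance is $\epsilon$.
Furthermore, $S(A|B)_\rho=h(\epsilon)+\epsilon F_+(E/\epsilon)$ and
$S(A|B)_\sigma=-\epsilon F(E'/\epsilon)$. This proves ``$\geq$''
in~(\ref{eq:exact}).

For ``$\leq$'', let $\rho$ and $\sigma$ be any admissible pair. Let $\Pi_N$
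project onto the first $N$ eigenvectors of $H$. Apply the channel
$\xi\mapsto\Pi_N\xi\Pi_N+\tr[\xi(\1-\Pi_N)]\proj0$ to $A$, and a channel of the
same form, in some fixed basis, to $B$. The resulting finite dimensional states
$\rho_N$ and $\sigma_N$ are again admissible, and they converge to $\rho$ and
$\sigma$ in trace norm. Their entropies $S(A)$ converge because the energy is
bounded~\cite{Wehrl,Winter}. Their mutual informations converge because
$I(A:B)$ is lower semicontinuous and does not increase under local channels.
Hence the conditional entropies converge.

For large $N$, conditions~(\ref{eq:main-hyp}) imply~(\ref{eq:hyp}) for the
restrictions of $K=\beta H$ and $K'=\beta'H$ to the range of $\Pi_N$, with the
same $\mu$ and $\Lambda$. Lemma~\ref{lemma:weighted} thus gives, in the limit,
\begin{align*}
  S(A|B)_\rho-S(A|B)_\sigma
  &\leq\beta E+\beta'E'-\log(1-\epsilon)
     +\epsilon\log\frac{(1-\epsilon)Z_+Z}\epsilon\\
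  &=h(\epsilon)+\epsilon\Bigl(\beta\frac E\epsilon+\log Z_+\Bigr)
     +\epsilon\Bigl(\beta'\frac{E'}\epsilon+\log Z\Bigr).
\end{align*}
The two brackets are $F_+(E/\epsilon)$ and $F(E'/\epsilon)$, which proves~(i).

For~(ii), we add a third summand $\mathbb C^2$ to $B$. Let $\Phi$ be the
projector onto $(\ket{00}+\ket{11})/\sqrt2\in A\ox\mathbb C^2$. Its kernel has
an orthonormal basis consisting of $(\ket{00}-\ket{11})/\sqrt2$ and the product
basis vectors other than $\ket{00}$ and $\ket{11}$. Let $\nu$ be the state
diagonal in this basis that gives the vector $v$ the weight
$e^{-\beta\langle v,Hv\rangle}/Z_\nu$. Then
\[
  S(\nu)=\beta\tr\nu H+\log Z_\nu,\qquad
  Z_\nu=2Z_++1-e^{-\beta\Delta}+e^{-\beta\Delta/2}\geq2Z_++1 .
\]
For $0<p<1$ and small $s\geq0$, let $\lambda_0=1-\epsilon-s(1-p)$,
$\lambda_1=\epsilon-sp$, and
\begin{align*}
  \rho_s&=\bigl[\lambda_0\proj0+\lambda_1\gamma_+(x)\bigr]\oplus0
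           \oplus s\bigl[(1-p)\Phi+p\nu\bigr],\\
  \sigma_s&=\lambda_0\proj0\oplus\epsilon\Psi(x')\oplus s(1-p)\Phi .
\end{align*}
These states are at trace distance $\epsilon$. They have energies $E$ and $E'$
if we choose $x$ and $x'$ by
\[
  \lambda_1x=E-s\bigl[(1-p)\Delta/2+p\tr\nu H\bigr],\qquad
  \epsilon x'=E'-s(1-p)\Delta/2 .
\]
Since a state on $\mathbb C^2$ has entropy at most $\log2$, the difference of
their conditional entropies is at least
\[
  (1-s)\,h\!\left(\frac{\lambda_1}{1-s}\right)+\lambda_1F_+(x)+\epsilon F(x')
   +s\bigl[h(p)+pS(\nu)-p\log2\bigr].
\]
At $s=0$ this equals the right hand side of~(\ref{eq:exact}), and its
derivative in $s$ there is
\[
  h(p)+(1-p)\log\bigl[(1-\epsilon)e^{-\Lambda/2}\bigr]
      +p\log\frac{\epsilon Z_\nu}{2Z_+} .
\]
The maximum over $p$ is
\[
  \log\left[(1-\epsilon)e^{-\Lambda/2}+\frac{\epsilon Z_\nu}{2Z_+}\right]
  \geq\log\left[\epsilon+(1-\epsilon)\Bigl(e^{-\Lambda/2}+\frac\mu2\Bigr)\right],
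\]
which is positive when $\mu\geq\Lambda$.
\end{proof}

Part~(ii) shows that for small $\Lambda$, the condition involving the gap
in~(\ref{eq:main-hyp}) is necessary up to a constant factor. For equal energies
and $\epsilon\to0$, the other conditions hold automatically, and we arrive at a
characterization.

\begin{corollary}
\label{cor:general}
For $H$ satisfying the standing assumption, the following are equivalent.
\begin{enumerate}
\item[(a)] For every $E>0$ there is an $\epsilon_0>0$ such that
\[
  \Omega(\epsilon;E,E)=h(\epsilon)+\epsilon F_+(E/\epsilon)+\epsilon F(E/\epsilon)
  \qquad\text{for all }0<\epsilon\leq\epsilon_0 .
\]
\item[(b)] $\Theta(\beta):=\tr\beta He^{-\beta H}\to\infty$ as $\beta\to0$.
\end{enumerate}
\end{corollary}
\begin{proof}
We use the notation of Theorem~\ref{thm:main}, with $E'=E$ and $x=E/\epsilon$.
As $\epsilon\to0$, the inverse temperatures tend continuously to $0$, and
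$Z,Z_+\to\infty$. The equations defining $\beta$ and $\beta'$ are
\[
  \sum_{j\geq1}(E_j-x)e^{-\beta E_j}=0,\qquad
  \sum_{j\geq1}(E_j-x)e^{-\beta'E_j}=x .
\]
Put $\theta=\beta-\beta'$, and subtract $e^{\theta x}$ times the first equation
from the second:
\[
  x=\sum_{j\geq1}(x-E_j)\bigl(e^{\theta(x-E_j)}-1\bigr)e^{-\beta'E_j}.
\]
Every non-zero term has the sign of $\theta$, so $\theta>0$. Keeping only $j=1$
shows that $e^{\theta x}\leq2+o(1)$. By the Gibbs variational principle,
\[
  \beta'x+\log Z=F(x)\leq\beta x+\log(1+Z_+).
\]
Therefore $Z\leq(2+o(1))Z_+$, and $\mu Z=O(\epsilon)$.

Next, $\Theta(\beta)=\beta xZ_+$, so that
\[
  \frac\mu{\beta\Delta}=\frac E{(1-\epsilon)\Delta\,\Theta(\beta)},
  \qquad \beta\Delta\leq\Lambda\leq2\beta\Delta .
\]
If~(b) holds, then $\Lambda\to0$ and $\mu/\Lambda\to0$. Thus
(\ref{eq:main-hyp}) is satisfied for all small $\epsilon$, and~(a) follows. If
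(b) fails, then $\Theta$ is bounded by some $\Theta_0$ along a sequence
$\beta_i\to0$. Take $E=2\Delta\Theta_0$, and choose $\epsilon_i\to0$ such that
$\beta=\beta_i$. Then $\mu\geq\Lambda$, and Theorem~\ref{thm:main}(ii) shows
that~(a) fails.
\end{proof}

Each level in $[1/\beta,2/\beta]$ contributes at least $2e^{-2}$ to
$\Theta(\beta)$. Hence~(b) holds whenever the number of levels in $[x,2x]$
tends to infinity. This includes every finite system of harmonic oscillators,
$H=\sum_{i=1}^\ell\hbar\omega_i\,a_i^\dg a_i$ with $\omega_i>0$. For a single
mode, everything can be written in terms of $g(x)=(x+1)\log(x+1)-x\log x$.

\begin{corollary}
\label{cor:oscillator}
Let $A$ be one bosonic mode, $H=a^\dg a$, and
$0<\epsilon\leq\frac1{20}\min\{1,E\}$. All states $\rho$ and $\sigma$ on
$A\ox B$ with $\tr\rho H,\,\tr\sigma H\leq E$ and
$\frac12\|\rho-\sigma\|_1\leq\epsilon$ satisfy
\begin{equation}
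  \label{eq:oscillator}
  |S(A|B)_\rho-S(A|B)_\sigma|
  \leq h(\epsilon)+\epsilon\,g\!\left(\frac E\epsilon-1\right)
       +\epsilon\,g\!\left(\frac E\epsilon\right),
\end{equation}
and equality is attained for each such $\epsilon$ and $E$. For
$\frac23\leq\epsilon<\min\{1,E\}$, there are admissible states that
violate~(\ref{eq:oscillator}).
\end{corollary}
\begin{proof}
With $x=E/\epsilon$, we have $F(x)=g(x)$, $F_+(x)=g(x-1)$, $Z=x+1$, $Z_+=x-1$
and $e^{-\Lambda}=\frac{x-1}{x+1}$. In particular, $1-e^{-\Lambda}=2/Z$. If
$\epsilon\leq\frac1{20}$ and $x\geq20$, then
\[
  \mu Z=\frac\epsilon{1-\epsilon}\,\frac{x+1}{x-1}\leq\frac{21}{361}<\frac1{16},
\]
and Theorem~\ref{thm:main}(i) applies. If $\epsilon\geq\frac23$, then
$\mu\geq\frac2{x-1}\geq\Lambda$, and part~(ii) applies.
\end{proof}

\begin{remark}
For fixed $E$, the right hand side of~(\ref{eq:oscillator}) is
$\epsilon\bigl(3\log\frac1\epsilon+2\log E+3\bigr)+O(\epsilon^2)$. Winter's
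bound~(\ref{eq:winter}), with the best choice of $\epsilon'$, already has the
correct leading term, and exceeds the optimum by an amount of order
$\epsilon\log\log\frac1\epsilon$. Note also that the
states~(\ref{eq:extremal}) commute. Under~(\ref{eq:main-hyp}), the optimal
bound for commuting pairs, the setting of~\cite{Sh-commuting}, is therefore the
same as that for all pairs.
\end{remark}

\section{Conclusions}
We have found the exact modulus of continuity of the conditional entropy under
an energy constraint, for a non-degenerate ground state and in the
range~(\ref{eq:main-hyp}). For oscillator systems, this range includes all
sufficiently small distances. The extremal states differ in kind from those of
Lemma~\ref{lemma:finite}, where noise is added to a maximally entangled state.
In~(\ref{eq:extremal}), the two states share a large component of zero energy,
and each spends all of its energy on the remaining weight $\epsilon$: one on
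entropy, the other on entanglement.

Two cases remain open. The first is that of larger distances. We have not
optimized the constants, and for one mode with $E\geq1$ our results do not
decide whether~(\ref{eq:oscillator}) holds for $\frac1{20}<\epsilon<\frac23$.
Nor do we know the optimal bound where the formula fails. The second is that of
a degenerate ground state. Our proof uses non-degeneracy in an essential way
when it identifies $b^2$ with the average of
$\tr J_t^\dg(\1-V_0V_0^\dg)J_t$, and entanglement inside the ground space would
have to be taken into account.

\end{document}
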